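# How Many Queries Does a Private Margin Guarantee Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent margin guarantees for differentially private (DP) learning are attained by classifiers that have almost no geometric margin of their own. We ask how many label queries are needed to exploit this. An attacker receives a test point, queries the classifier $T$ times, and wins if it obtains a wrong label within distance $\tau$ of that point. For data with margin $\rho$ in dimension $d$, we determine the optimal error under attack up to logarithmic factors. With $m$ examples it is $\Gamma/(\rho^2\varepsilon m)$ under pure DP and $\sqrt\Gamma/(\rho^2\varepsilon m)$ under approximate DP. Here $\Gamma=1+\tau^2\min\{T,d\}$ if the classifier is a halfspace, $\Gamma=1+\min\{\tau\sqrt T,\tau^2d\}$ if it is an arbitrary stateless rule, and $\Gamma=1$ if it may keep one vector between queries. The lower bounds use attacks that run in time $O(Td)$. The upper bounds extend to non-separable data and to kernels.

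## 1 Introduction

A large margin gives a linear classifier two benefits. It generalizes from a number of examples independent of the dimension, and its predictions are stable under small changes of the input. Bassily, Mohri and Suresh [BMS22], building on [NUZ20], showed that the first benefit is compatible with differential privacy. Their algorithms learn a vector $\tilde w$ after a random projection $\Phi$ and return $\Phi^\top\tilde w$, whose norm can grow like $\sqrt d$. The second benefit is therefore lost: a well-classified point may lie at distance of order $1/\sqrt d$ from the decision boundary. By a result of [GKMN21], no pure DP learner can repair this with a dimension-independent sample.

The directions in which such a classifier is fragile, however, are determined by the learner's random coins. A user who sees only predictions must first discover them. How many queries does this take? Can a different private learner hide them better, and at what cost in examples?

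**Main contributions.** We answer both questions up to logarithmic factors. The table gives the optimal expected error on data with margin $\rho$, against attackers with $T$ queries and radius $\tau\le\rho/50$, when the dimension is large. Each entry is to be divided by $\rho^2\varepsilon m$ and capped at one.

| Classifier | Pure DP | Approximate DP |
|---|---|---|
| Halfspace | $1+\tau^2T$ | $1+\tau T^{1/2}$ |
| Any stateless rule | $1+\tau T^{1/2}$ | $1+\tau^{1/2}T^{1/4}$ |
| Stateful rule | $1$ | $1$ |

Without privacy, a support vector machine has error $\tilde O(1/(\rho^2m))$ against all such attackers, so the dependence on $T$ is caused entirely by privacy. For fixed $\rho,\tau,\varepsilon$, the table has three consequences.

1. A private halfspace can be broken with $O(m)$ queries under pure DP and $O(m^2)$ under approximate DP. This covers both linear algorithms of [BMS22].
2. Adding noise to each prediction raises these numbers to about $m^2$ and $m^4$. No other stateless classifier does better, even one that is nonlinear or uses cryptography.
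3. A classifier that remembers one vector withstands a number of queries exponential in $m$, with no further access to the sample.

Section 3 gives the algorithms and Section 4 the lower bounds. All proofs are in the appendices.

### 1.1 Related work

**Prior work on private learning with margins.** The rate $\tilde O(1/(\rho^2\varepsilon m))$ for separable data is due to [NUZ20]. Non-separable data are treated in [BMS22, WZW25]. These results involve no attacker. The closest work is that of Ghazi, Kumar, Manurangsi and Nguyen [GKMN21], who require correctness on the whole ball around a test point. They show that privately learning such a halfspace, at fixed margin, takes about $d$ examples under pure DP and $\sqrt d$ under approximate DP. This is the case $T=\infty$ of our problem. We know of no earlier bounds for finite $T$.

**Prior work on bounded attackers.** Query-bounded attacks on non-private learners are studied in [APU20, GU21], and prediction-time noise as a defense in [QFZW21]. Computational concentration of measure [MM19, EMM20] gives polynomial-time attacks on arbitrary classifiers. For Gaussian inputs and Euclidean distance, [BEMN25] attains the optimal distance in time polynomial in $d$. We need instead a failure probability that is exponentially small in $\sqrt T$, for $T$ independent of $d$. Like those works, we steer a martingale, here in the manner of the Föllmer drift [Leh13].

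**Prior work on adaptive queries.** Random projections fail on adaptive inputs [HW13]. Noisy answers extend their life quadratically [HKMMS20], and [ACS25] gives a quadratic attack on linear sketches for norm estimation. We borrow from that literature the device of summing Gaussian queries signed by their answers, although our classifiers need not factor through a sketch. Our stateful classifier combines lazy updates [HR10] with transcript counting [DFH+15]. Our lower bound for approximate DP is a fingerprinting argument [BUV14, DSSUV15], carried out with Chatterjee's exchangeable pairs for Glauber dynamics [Cha05].

## 2 Preliminaries

Let $\mathbb B^d(r)$ be the Euclidean ball of radius $r$, let $\mathbb B^d=\mathbb B^d(1)$, and let $\gamma=N(0,I_d)$. The letters $c,C$ denote positive absolute constants. Throughout,
$$0<\varepsilon<1,\qquad 0\le\delta\le\tfrac12,\qquad 0<\rho\le\tfrac1{30},\qquad 0<\tau\le\tfrac{\rho}{50}.$$
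For a distribution $\mathcal D$ on $\mathbb B^d\times\{\pm1\}$, the margin loss and the hinge loss are
$$R^\rho_{\mathcal D}(w)=\mathbb P[y\langle w,x\rangle\le\rho],\qquad L^\rho_{\mathcal D}(w)=\mathbb E\,(1-y\langle w,x\rangle/\rho)_+ .$$
Their empirical versions on a sample $S\sim\mathcal D^m$ are $\widehat R^\rho_S$ and $\widehat L^\rho_S$. We call $\mathcal D$ *$\rho$-separable* if $R^\rho_{\mathcal D}(a)=0$ for some $a\in\mathbb B^d$.

A *classifier* answers queries $x'\in\mathbb R^d$ with labels. We consider three nested types, each with a parameter $\Gamma$.

- A *halfspace* answers $\operatorname{sgn}\langle w,x'\rangle$, where $\operatorname{sgn}0=1$. Set $\Gamma=1+\tau^2\min\{T,d\}$.
- A *stateless* classifier is any measurable $h:\mathbb R^d\to[-1,1]$. It answers with an independent sign of mean $h(x')$. Set $\Gamma=1+\min\{\tau\sqrt T,\tau^2d\}$.
- A *stateful* classifier may also use the earlier queries and answers. Set $\Gamma=1$.

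**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ differing in one example. Pure DP is the case $\delta=0$.

A learner outputs the complete description of its classifier. Privacy therefore holds even against the party that operates the classifier. The attacker sees only labels.

**Definition 2.2 (Error under attack).** A *$(T,\tau)$-attacker* $\mathcal B$ receives $(x,y)\sim\mathcal D$ and makes at most $T$ adaptive queries $x_t\in\mathbb R^d$. It *wins* if some query with $\|x_t-x\|\le\tau$ is answered $-y$. We write $R_{\mathcal D}(h;\mathcal B)$ for its probability of winning against the classifier $h$.

In our upper bounds the attacker is computationally unbounded and may know $\mathcal D$ and $S$, but not the coins of the learner or the classifier. In our lower bounds it knows neither $\mathcal D$ nor $S$.

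## 3 Private Algorithms with Margin Guarantees under Attack

Fix a type of classifier, and put
$$\ell=\log(4mT),\qquad k=2^{13}\,\ell\,\Gamma/\rho^2 .$$
Both of our learners produce a vector $w$ that resembles a short vector plus Gaussian noise of variance $1/k$ per coordinate. The number $k$ plays the role of the projection dimension in [BMS22].

### 3.1 Answering Queries with a Noisy Vector

> **Algorithm 1: Classifier built from $w$.** On query $x'$, let $q$ be the projection of $x'$ onto $\mathbb B^d(2)$.
>
> - *Halfspace.* Answer $\operatorname{sgn}\langle w,q\rangle$.
> - *Stateless.* Answer $\operatorname{sgn}(\langle w,q\rangle+\nu\zeta)$, with a fresh $\zeta\sim N(0,1)$ and $\nu^2=\rho^2/(128\ell)$.
> - *Stateful.* Keep a vector $v$, initially $0$. While $|\langle w-v,q\rangle|>\rho/8$, update $v\leftarrow v+\frac{\rho}{32}\operatorname{sgn}(\langle w-v,q\rangle)\,q$. Then answer $\operatorname{sgn}\langle v,q\rangle$.

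**Lemma 3.1.** *Suppose $w$ has density at most $e^k$ with respect to $N(a,I/k)$ for some $a\in\mathbb B^d$. For every $(x,y)\in\mathbb B^d\times\{\pm1\}$, a $(T,\tau)$-attacker chosen independently of $w$ wins against Algorithm 1 with probability at most*
$$\mathbb P[y\langle w,x\rangle\le\rho/3]+2/m .$$

The proof is in Appendix B.1. In the stateful case, the usual Perceptron bound of $\|w\|^2/\rho^2$ updates grows with $d$, and an attacker might hope to use each update to provoke further ones. We show that an update reveals too little for this process to sustain itself. With high probability only $O(1/\rho^2)$ updates occur.

### 3.2 Pure DP Algorithm

We use the exponential mechanism [MT07] with the Gaussian prior of PAC-Bayesian margin analysis [LS02]. Truncating the score from below ensures the density condition of Lemma 3.1 even on non-separable data.

> **Algorithm 2: Pure DP learner.**
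>
> 1. Let $\mathrm{opt}_S=\min_{a\in\mathbb B^d}\widehat R^\rho_S(a)$ and $F_S(w)=\max\{\widehat R_S^{2\rho/3}(w),\mathrm{opt}_S\}$.
> 2. Draw $w$ with density proportional to $e^{-\varepsilon mF_S(w)/2}$ with respect to $N(0,I/k)$.
> 3. Return the classifier $h$ of Algorithm 1.

**Theorem 3.2.** *Algorithm 2 is $(\varepsilon,0)$-DP. For every $\mathcal D$ and every $(T,\tau)$-attacker $\mathcal B$, with $R^*=\inf_{a\in\mathbb B^d}R^\rho_{\mathcal D}(a)$,*
$$\mathbb E\,R_{\mathcal D}(h;\mathcal B)\le R^*+O\left(\sqrt{\frac{R^*\ell}{\rho^2m}}+\frac{\Gamma\,\ell}{\rho^2\varepsilon m}\right).$$

The proof is in Appendix B.2. The bound has the relative deviation form of the pure DP guarantee in [BMS22], and $\Gamma$ enters only the privacy term. Like their pure DP algorithm, this one is not computationally efficient.

### 3.3 Efficient Approximate DP Algorithm

Under approximate DP, output perturbation [CMS11] suffices.

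> **Algorithm 3: Approximate DP learner.**
>
> 1. Let $\lambda=2\sqrt{k\log(2/\delta)}/(\rho\varepsilon m)$.
> 2. Let $a_S$ minimize $\widehat L^\rho_S(a)+\lambda\|a\|^2$ over $\mathbb B^d$, and draw $w\sim N(a_S,I/k)$.
> 3. Return the classifier $h$ of Algorithm 1.

**Theorem 3.3.** *For $\delta>0$, Algorithm 3 is $(\varepsilon,\delta)$-DP. For every $\mathcal D$ and every $(T,\tau)$-attacker $\mathcal B$,*
$$\mathbb E\,R_{\mathcal D}(h;\mathcal B)\le2\min_{a\in\mathbb B^d}L^\rho_{\mathcal D}(a)+O\left(\frac{\sqrt{\Gamma\,\ell\log(2/\delta)}}{\rho^2\varepsilon m}\right).$$

The proof is in Appendix B.3.

**Kernels.** Both theorems remain valid if the terms involving $d$ are dropped from the minima defining $\Gamma$. Consider a continuous feature map $\psi$ from $\mathbb R^d$ into the unit ball of a Hilbert space. Since $\psi(\mathbb B^d)$ is compact, a data-independent orthogonal projection $P$ of finite rank changes all margins by arbitrarily little. Run the algorithms on $P\psi(x)$. The guarantees then hold for any perturbations that move $\psi(x)$ by at most $\tau$, with the benchmark taken over the unit ball of the Hilbert space at any margin greater than $\rho$.

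## 4 Lower Bounds for Private Learning under Attack

**Overview of the technique.** We first show that the inputs on which a stateless classifier can defend its minority label have Gaussian measure $e^{-\Omega(\Gamma)}$. We then show that a private learner needs many examples from a Gaussian cluster to place so small a set over that cluster. Finally, margin $\rho$ leaves room for about $1/\rho^2$ independent clusters.

**Lemma 4.1.** *Let $f:\mathbb R^d\to[-1,1]$ satisfy $\int f\,d\gamma\ge0$, and suppose that a query at $z'$ returns an independent sign of mean $f(z')$. There is a procedure, not depending on $f$, that uses at most $T$ queries and $O(Td)$ time and has the following property. Given $z\sim\gamma$, it obtains the answer $+1$ at a point within distance $\tau\sqrt d$ of $z$, except with probability $Ce^{-c\Gamma}$, where $\Gamma$ has its stateless value. If $f$ or $-f$ is a halfspace, a second procedure achieves this with the halfspace value of $\Gamma$.*

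Searching near $z$ may yield no information, since $f$ can equal $-1$ almost everywhere there. Algorithm 4 instead approaches $z$ along a Gaussian bridge. It uses each answer to make a small correction that keeps the label $+1$ likely.

> **Algorithm 4: Attack on a stateless classifier, with input $z$.**
>
> 1. Set $\alpha=\tau/10$, $n=\lfloor\min\{T/2,\alpha^2d^2\}\rfloor$ and $\eta=\alpha/\sqrt n$. Set $s_t=1-(1-\alpha)t/n$ and $\beta_t=(s_{t-1}^2-s_t^2-\eta^2)^{1/2}$.
> 2. Draw $(G_1,\dots,G_n)$ from $\gamma^{\otimes n}$ conditioned on $\sum_t\beta_tG_t=\sqrt{1-2\alpha^2}\,z$. Set $Z_0=0$.
> 3. For $t=1,\dots,n$: draw $\xi_t\sim\gamma$, query $Z_{t-1}+s_{t-1}\xi_t$, receive $b_t$, and set $Z_t=Z_{t-1}+\beta_tG_t+\eta b_t\xi_t$.
> 4. Query $Z_n+\alpha\xi$ for $n$ fresh draws $\xi\sim\gamma$.

The next lemma accounts for the square root separating the two notions of privacy. Its condition on $\delta$ does not involve $d$.

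**Lemma 4.2.** *Let $K\ge C$. Let $\theta,\xi_0,\dots,\xi_n\sim\gamma$ be independent, and let $z_i=\theta+\xi_i$. Suppose an $(\varepsilon,\delta)$-DP algorithm maps $(z_1,\dots,z_n)$ to a function $\phi:\mathbb R^d\to[0,1]$ that always satisfies $\int\phi\,d\gamma\le e^{-K}$. Then $\mathbb E\,\phi(z_0/\sqrt2)\le1/8$ in each of the following cases:*

1. *$\delta=0$ and $\varepsilon n\le cK$;*
2. *$\delta>0$, $\varepsilon n\le c\sqrt K$ and $n\delta\sqrt{\log(1/\delta)}\le c\varepsilon$.*

**Theorem 4.3.** *Let $d\ge C\rho^{-2}\log(2m)$, and fix a type of classifier. For every $(\varepsilon,0)$-DP learner with outputs of that type, there are a $\rho$-separable $\mathcal D$ and a $(T,\tau)$-attacker $\mathcal B$ running in time $O(Td)$ such that*
$$\mathbb E\,R_{\mathcal D}(h;\mathcal B)\ge c\min\left\{1,\frac{\Gamma}{\rho^2\varepsilon m}\right\}.$$
*For $(\varepsilon,\delta)$-DP learners with $\delta>0$ and $m\delta\sqrt{\log(1/\delta)}\le c\varepsilon$, the same holds with $\sqrt\Gamma$ in place of $\Gamma$.*

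The proofs are in Appendix C. On $\rho$-separable distributions the benchmarks in Theorems 3.2 and 3.3 vanish, which gives our main result.

**Corollary 4.4.** *Under the conditions of Theorem 4.3, for each of the three types, the minimax error under attack on $\rho$-separable distributions is*
$$\tilde\Theta\left(\min\left\{1,\frac{\Gamma}{\rho^2\varepsilon m}\right\}\right)\ \text{under pure DP},\qquad\tilde\Theta\left(\min\left\{1,\frac{\sqrt\Gamma}{\rho^2\varepsilon m}\right\}\right)\ \text{under approximate DP}.$$
*The upper and lower bounds differ by factors $O(\ell)$ and $O(\sqrt{\ell\log(2/\delta)})$, respectively.*

## 5 Conclusion

A dimension-independent private margin guarantee survives polynomially many queries when the classifier is stateless, and we have determined the exponents. One vector of memory extends this to exponentially many. We have not determined the exact logarithmic factors, in particular whether stateful classifiers must pay for $\log T$. We have also not optimized the constant in $\tau\le\rho/50$.

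## Appendix A: Useful Facts

We use the following standard results [BGL14, DS01, DR14].

**(F1) Concentration.** If $F$ is $L$-Lipschitz and $\int F\,d\gamma=0$, then $\int F^2d\gamma\le L^2$, $\int e^{tF}d\gamma\le e^{t^2L^2/2}$ and $\gamma(|F|>Lb)\le2e^{-b^2/2}$.

**(F2) Squared norms.** If $X\sim N(\mu,\Sigma)$ and $2t\Sigma\prec I$, then
$$\mathbb Ee^{t\|X\|^2}=\det(I-2t\Sigma)^{-1/2}\exp\big(t\mu^\top(I-2t\Sigma)^{-1}\mu\big).$$
In particular, $\int e^{\|\xi\|^2/4}d\gamma=2^{d/2}$ and $\gamma(\|\xi\|>2\sqrt d)\le e^{-d/2}$.

**(F3) Singular values.** For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.

**(F4) The noise operator.** Let $U_rF(x)=\int F(rx+\sqrt{1-r^2}\,\xi)\,d\gamma(\xi)$. It multiplies the Hermite component $F_j$ of degree $j$ by $r^j$, and $\|U_{1/\sqrt3}F\|_4\le\|F\|_2$. If $|F|\le1$, then $U_rF$ is $r/\sqrt{1-r^2}$-Lipschitz. If $W$ has density $p$ with respect to $\gamma$ and $G\sim\gamma$ is independent, then $rW+\sqrt{1-r^2}\,G$ has density $U_rp$. Its KL divergence from $\gamma$ is at most $r^2$ times that of $W$.

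**(F5) Gibbs principle.** We have $-\log\int e^{-F}d\pi=\min_Q\{\mathbb E_QF+\mathrm{KL}(Q\|\pi)\}$, attained at $dQ\propto e^{-F}d\pi$.

**(F6) Privacy.** Sampling with density proportional to $e^{-\varepsilon F_S/(2\Delta)}$ is $(\varepsilon,0)$-DP if $F_S$ has sensitivity $\Delta$. Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma\ge2\Delta\sqrt{\log(2/\delta)}/\varepsilon$. On samples differing in $n$ examples, an $(\varepsilon,\delta)$-DP algorithm satisfies Definition 2.1 with parameters $(n\varepsilon,ne^{n\varepsilon}\delta)$.

## Appendix B: Proofs of the Margin Guarantees

### B.1 Proof of Lemma 3.1

Fix the attacker's coins. Call a query *close* if $\|x_t-x\|\le\tau$. Every close query is answered by the sign of a number within $\rho/8$ of $\langle w,x_t\rangle$, except with total probability $2Te^{-\ell}\le1/m$ in the stateless case.

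Let $E$ be the event that some close query has $|\langle w,x_t-x\rangle|>\rho/6$. Since $1/6+1/8<1/3$, it suffices to prove $\mathbb P(E)\le1/m$. By the density bound and $e^{-k}\le1/m$, it suffices to prove
$$\mathbb P(E)\le e^{-2k}\quad\text{when } w=a+g/\sqrt k,\ g\sim\gamma.\tag{1}$$

Put $u_t=(x_t-x)/\tau$ for close queries and $u_t=0$ otherwise. Let
$$X=\max_t|\langle g,u_t\rangle|,\qquad B=\rho\sqrt k/(8\tau).$$
As $\tau+\rho/8\le\rho/6$, the event $E$ implies $X>B$. We have $B^2=128\ell\Gamma/\tau^2$ and $B^2\ge36k$. So (1) follows from any bound
$$\mathbb P(X>B)\le\exp(\ell+\kappa-B^2/6)\quad\text{with }\kappa\le\Gamma/\tau^2,\tag{2}$$
because then $\kappa\le B^2/12$ and $\ell-B^2/12\le-2k$. Since $X\le\|g\|$ and $\mathbb Ee^{\|g\|^2/6}\le e^d$, we obtain (2) whenever $\Gamma\ge\tau^2d$.

**Halfspaces.** We may assume $\Gamma\ge\tau^2T$. The attacker's decision tree contains fewer than $2^T$ queries. Hence $\mathbb P(X>B)\le2^{T+1}e^{-B^2/2}$, which gives (2) with $\kappa=T$.

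**Stateless classifiers.** We may assume $\Gamma\ge\tau\sqrt T$. Fix $t$, and condition on the real numbers $\langle w,q_j\rangle+\nu\zeta_j$ for $j<t$. They determine $q_1,\dots,q_t$ and $u_t$. By Bayes' rule, $g$ is conditionally $N(\mu,\Sigma)$ for some $\mu$, with
$$\Sigma^{-1}=I+\frac1{\nu^2k}\sum_{j<t}q_jq_j^\top .$$
Thus $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le\operatorname{tr}(\Sigma^{-1}-I)\le2\kappa$, where
$$\kappa=\frac{2T}{\nu^2k}=\frac{T}{32\Gamma}\le\frac\Gamma{\tau^2}.$$
Since $\det(I-\Sigma/2)\le2^{-d}e^{\operatorname{tr}(I-\Sigma)}$, (F2) shows that the conditional mean of $e^{\|g\|^2/4}$ is at least $2^{d/2}e^{-\kappa}e^{\|\mu\|^2/4}$. Its unconditional mean is $2^{d/2}$, so $\mathbb Ee^{\|\mu\|^2/4}\le e^\kappa$.

Conditionally, $\langle g,u_t\rangle$ is Gaussian with variance at most $1$ and mean at most $\|\mu\|$ in absolute value. By (F2) again,
$$\mathbb Ee^{\langle g,u_t\rangle^2/6}\le2\,\mathbb Ee^{\|\mu\|^2/4}\le2e^\kappa.$$
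Markov's inequality and a union bound over $t$ give (2).

**Stateful classifiers.** We prove (1) directly. Let $V(v)=\langle w,v\rangle-\|v\|^2/2$. Each update increases $V$ by at least
$$\frac\rho{32}\cdot\frac\rho8-2\left(\frac\rho{32}\right)^2=\frac{\rho^2}{512}.$$
In particular every loop terminates, since $V\le\|w\|^2/2$. After $n_0=\lceil2^{12}/\rho^2\rceil$ updates we would have $V\ge8$.

A *script* is a chronological list of at most $n_0$ pairs (round, sign). There are at most $(2T+1)^{n_0}\le e^k$ scripts. For each script, run the attacker against the classifier that performs exactly the scripted updates and answers $\operatorname{sgn}\langle v,q\rangle$. This run does not involve $g$. It produces a final state $v$ and at most $T$ vectors $u_t$. By a union bound, all the vectors $u$ produced by all scripts, including the final states, satisfy
$$|\langle g,u\rangle|\le\sqrt{8k}\,\|u\|,$$
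except with probability $2(T+1)e^ke^{-4k}\le e^{-2k}$.

On this event, each scripted final state has
$$V(v)\le(1+\sqrt8)\|v\|-\|v\|^2/2\le(1+\sqrt8)^2/2<8.$$
The real run therefore makes fewer than $n_0$ updates, since otherwise its first $n_0$ updates would form a script with $V\ge8$. So the real run is a scripted run, and $X\le\sqrt{8k}\le B$. ∎

### B.2 Proof of Theorem 3.2

Both terms in the maximum defining $F_S$ have sensitivity $1/m$, so privacy follows from (F6).

Let $\pi=N(0,I/k)$, and let $Q_S$ be the law of $w$ given $S$. Let $a$ attain $\mathrm{opt}_S$. The difference $F_S(w)-\mathrm{opt}_S$ is at most the fraction of examples with $y\langle a,x\rangle>\rho$ and $y\langle w,x\rangle\le2\rho/3$. Its mean under $N(a,I/k)$ is therefore at most $e^{-k\rho^2/18}\le1/m$. Also $\mathrm{KL}(N(a,I/k)\|\pi)\le k/2$. By (F5),
$$\mathrm{KL}(Q_S\|\pi)+\frac{\varepsilon m}2\mathbb E_{Q_S}[F_S-\mathrm{opt}_S]=-\log\int e^{-\varepsilon m(F_S-\mathrm{opt}_S)/2}d\pi\le k .$$
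Since $F_S\ge\mathrm{opt}_S$, this gives
$$\frac{dQ_S}{d\pi}\le e^k,\qquad\mathrm{KL}(Q_S\|\pi)\le k,\qquad\mathbb E\widehat R_S^{2\rho/3}(w)\le R^*+\frac{2k}{\varepsilon m}.$$
By Lemma 3.1, applied conditionally on $S$ and the test point, it remains to bound $\mathbb ER^{\rho/3}_{\mathcal D}(w)$.

Let $k_0=72\ell/\rho^2$ and $w'=w+G/\sqrt{k_0}$, with $G\sim\gamma$ independent. Gaussian tails give
$$\mathbb ER_{\mathcal D}^{\rho/3}(w)\le\mathbb ER_{\mathcal D}^{\rho/2}(w')+\frac1m,\qquad\mathbb E\widehat R_S^{\rho/2}(w')\le\mathbb E\widehat R_S^{2\rho/3}(w)+\frac1m.$$
By (F4), the law of $w'$ given $S$ has divergence at most $k/(1+k/k_0)\le k_0$ from $\pi'=N(0,(1/k+1/k_0)I)$.

Write $R=R_{\mathcal D}^{\rho/2}(w')$ and $\widehat R=\widehat R_S^{\rho/2}(w')$. For fixed $w'$ and any $t>0$, the binomial moment generating function gives
$$\mathbb E_S\exp\big(m[(1-e^{-t})R-t\widehat R]\big)\le1.$$
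Applying (F5) to the joint law of $(S,w')$ and to $\mathcal D^m\otimes\pi'$ yields $(1-e^{-t})\mathbb ER\le t\,\mathbb E\widehat R+k_0/m$. Using $1-e^{-t}\ge t/(1+t)$ and optimizing $t$, we obtain
$$\mathbb ER\le\Big(\sqrt{\mathbb E\widehat R}+\sqrt{k_0/m}\Big)^2\le R^*+2\sqrt{R^*k_0/m}+O\big(k/(\varepsilon m)\big).\qquad∎$$

### B.3 Proof of Theorem 3.3

The objective is $2\lambda$-strongly convex, and replacing an example changes it by a $2/(\rho m)$-Lipschitz function. So $a_S$ has sensitivity at most
$$\Delta=\frac1{\lambda\rho m}=\frac{\varepsilon}{2\sqrt{k\log(2/\delta)}}\le\frac\rho{12}.$$
Privacy follows from (F6).

A Gaussian tail bound gives $\mathbb ER_{\mathcal D}^{\rho/3}(w)\le\mathbb ER_{\mathcal D}^{5\rho/12}(a_S)+1/m$. Exchanging the test point with a random training point moves $a_S$ by at most $\rho/12$. Hence
$$\mathbb ER_{\mathcal D}^{5\rho/12}(a_S)\le\mathbb E\widehat R_S^{\rho/2}(a_S)\le2\,\mathbb E\widehat L^\rho_S(a_S)\le2\min_{a\in\mathbb B^d}L^\rho_{\mathcal D}(a)+2\lambda .$$
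Lemma 3.1, applied conditionally on $S$ and the test point, completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Lemma 4.1

We may assume that $\Gamma$ exceeds a large constant.

**Halfspaces.** Let $n=\min\{T-1,d\}$. Query independent $\xi_1,\dots,\xi_n\sim\gamma$, receive $b_1,\dots,b_n$, and then query
$$z'=z+\frac\tau{3\sqrt n}\sum_tb_t\xi_t.$$
By (F3), $\|z'-z\|\le\tau\sqrt d$ except with probability $2e^{-d/2}$. If $f\equiv1$ we are done. Otherwise $f=\operatorname{sgn}\langle u,\cdot\rangle$ off a hyperplane, for a unit vector $u$. By (F1), $\sum_t|\langle u,\xi_t\rangle|\ge n/2$ except with probability $2e^{-cn}$. Then $\langle u,z'\rangle\ge\langle u,z\rangle+\tau\sqrt n/6$, which is positive except with probability $e^{-\tau^2n/72}$.

**Stateless classifiers.** We analyze Algorithm 4. Put $\lambda=\alpha\sqrt n/24$. Then $\lambda\ge\max\{1,c\Gamma\}$ and $\lambda\le\min\{n,d\}$. We have
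$$\eta^2\le\frac\alpha n\le s_{t-1}^2-s_t^2\le\frac{2s_{t-1}}n,\qquad\sum_t\beta_t^2=1-2\alpha^2.$$
So the $\beta_t$ are well defined. Since $z\sim\gamma$, the vectors $G_t$ are unconditionally independent with law $\gamma$. They can be sampled in time $O(nd)$ by orthogonally projecting independent Gaussians onto the affine constraint.

Let $\mathcal F_t$ be generated by $(G_j,\xi_j,b_j)_{j\le t}$; we do not condition on $z$. Define
$$v_t=\int f(Z_t+s_t\xi)\,d\gamma(\xi),\qquad\mu_t=\mathbb E[b_t\xi_t\mid\mathcal F_{t-1}].$$

**Claim.** $\ \mathbb E[e^{-\lambda(v_t-v_{t-1})}\mid\mathcal F_{t-1}]\le\exp\big(-\tfrac12\lambda\eta\|\mu_t\|^2+\tfrac1{8n}\big)$.

*Proof of the claim.* Condition on $\mathcal F_{t-1}$, and write
$$s=s_{t-1},\quad r^2=1-s_t^2/s^2,\quad F(\xi)=f(Z_{t-1}+s\xi),\quad H=U_rF-v_{t-1}.$$
Then $\int H\,d\gamma=0$ and $\|F_1\|_2=\|\mu_t\|$. Also $r^2\le2/(ns)\le2/(n\alpha)\le1/12$.

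We have $v_t-v_{t-1}=H(W)$, where $W=\omega b_t\xi_t+\sqrt{1-\omega^2}\,G_t$ and $\omega=\eta/(rs)$. With respect to $\gamma$, the vector $b_t\xi_t$ has density
$$\tfrac12(1+F(\xi))+\tfrac12(1-F(-\xi))=1+F_{\rm odd}(\xi).$$
By (F4), $W$ has density $1+U_\omega F_{\rm odd}\le2$. Consequently
$$\mathbb EH(W)=\sum_{j\text{ odd}}(r\omega)^j\|F_j\|_2^2\ge\frac\eta s\|\mu_t\|^2.$$

By (F4), $\|H\|_4^2\le\sum_{j\ge1}(3r^2)^j\|F_j\|_2^2\le3r^2\|\mu_t\|^2+9r^4$. Moreover, $H$ is $\sqrt2\,r$-Lipschitz and $\lambda^2r^2\le\alpha/288$, so (F1) gives $\int e^{2\lambda|H|}d\gamma\le4$. Now use $e^{-u}\le1-u+\frac12u^2e^{|u|}$, the density bound and Cauchy–Schwarz:
$$\begin{aligned}\mathbb Ee^{-\lambda H(W)}&\le1-\frac{\lambda\eta}s\|\mu_t\|^2+\lambda^2\int H^2e^{\lambda|H|}d\gamma\\&\le1-\lambda\Big(\frac\eta s-6\lambda r^2\Big)\|\mu_t\|^2+18\lambda^2r^4.\end{aligned}$$
The bounds on $r^2$ give $6\lambda r^2\le\eta/(2s)$ and $18\lambda^2r^4\le1/(8n)$. Since $s\le1$, the claim follows. □

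As $v_0\ge0$, the claim implies
$$\mathbb E\exp\Big(-\lambda v_n+\tfrac12\lambda\eta\sum_t\|\mu_t\|^2\Big)\le e^{1/8}.$$
So, except with probability $e^{1/8-\lambda/4}$, we have $v_n\ge-\frac14+\frac\eta2\sum_t\|\mu_t\|^2$. Since $v_n\le1$, this gives
$$v_n\ge-\frac14,\qquad\Big\|\eta\sum_t\mu_t\Big\|^2\le\eta^2n\sum_t\|\mu_t\|^2\le\frac52\eta n\le\frac52\alpha^2d.\tag{3}$$

Next let $Y=\sum_t(b_t\xi_t-\mu_t)$. Symmetrization and convexity give, for every $u\in\mathbb R^d$,
$$\mathbb E[e^{\langle u,b_t\xi_t-\mu_t\rangle}\mid\mathcal F_{t-1}]\le\mathbb E\cosh(2\langle u,\xi_t\rangle)=e^{2\|u\|^2}.$$
Hence $\mathbb Ee^{\langle u,Y\rangle}\le e^{2n\|u\|^2}$. Averaging over $u\sim N(0,I/(8n))$ gives $\mathbb Ee^{\|Y\|^2/(16n)}\le2^{d/2}$. Thus $\|Y\|\le4\sqrt{nd}$ and $\|z\|\le2\sqrt d$, except with probability $2e^{-d/2}$. Together with (3),
$$\|Z_n-z\|\le2\alpha^2\|z\|+\Big\|\eta\sum_t\mu_t\Big\|+\eta\|Y\|\le6\alpha\sqrt d.$$

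Given these events, each query in step 4 is answered $+1$ with probability $(1+v_n)/2\ge3/8$. It has $\|\xi\|>2\sqrt d$ with probability at most $1/4$, by Markov's inequality. So with probability at least $1/8$ it is answered $+1$ and lies within $8\alpha\sqrt d\le\tau\sqrt d$ of $z$. The total failure probability is at most
$$e^{1/8-\lambda/4}+2e^{-d/2}+e^{-n/8}\le Ce^{-c\Gamma}.\qquad∎$$

### C.2 Proof of Lemma 4.2

The vector $z_0/\sqrt2$ has law $\gamma$, which settles $n=0$. In case 1, comparison with the all-zero input by (F6) gives $\mathbb E\phi(z_0/\sqrt2)\le e^{\varepsilon n-K}\le1/8$. We now treat case 2 with $n\ge1$. Write $\mathbf z=(z_1,\dots,z_n)$.

**Step 1: a Lipschitz witness.** For a fixed $\phi$, put $M=\sqrt{K/2}$ and define
$$u(\theta)=\int\phi\Big(\frac{\theta+\xi}{\sqrt2}\Big)d\gamma(\xi),\qquad A=\{u\ge1/16\},\qquad\psi(\theta)=(M-\operatorname{dist}(\theta,A))_+ ,$$
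with $\psi=0$ if $A$ is empty. Cauchy–Schwarz gives $u(\theta)^2\le u(\theta')e^{\|\theta-\theta'\|^2}$. So $u\ge e^{-M^2}/256$ wherever $\psi>0$. Since $\int u\,d\gamma\le e^{-K}$,
$$\bar\psi:=\int\psi\,d\gamma\le256Me^{-K/2}.$$

Given $\mathbf z$, the law of $\theta$ is $N\big(\frac1{n+1}\sum_iz_i,\frac I{n+1}\big)$. Let $\Psi_\phi(\mathbf z)\in[0,M]$ be the mean of $\psi$ under this law. For fixed $\phi$, the function $\Psi_\phi$ has mean $\bar\psi$ and is $\frac1{n+1}$-Lipschitz in each $z_i$. The algorithm's output is independent of $(\theta,\xi_0)$ given $\mathbf z$, so
$$\mathbb E\phi(z_0/\sqrt2)=\mathbb Eu(\theta)\le\frac1{16}+\frac{\mathbb E\Psi_\phi(\mathbf z)}M.\tag{4}$$

**Step 2: decomposition over examples.** Keep $\phi$ fixed. Let $P_i$ denote conditional expectation given the other $n-1$ coordinates of $\mathbf z$. It averages $z_i$ over $N\big(\frac1n\sum_{j\ne i}z_j,(1+\frac1n)I\big)$. Let $P=\frac1n\sum_iP_i$.

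If $F$ is $L$-Lipschitz in each coordinate, then $P_iF$ does not depend on $z_i$ and is $(1+1/n)L$-Lipschitz in each of the others. Hence $PF$ is $(1-1/n^2)L$-Lipschitz in each coordinate. Since $P$ also preserves means, the series
$$V=\sum_{t\ge0}(P^t\Psi_\phi-\bar\psi)$$
converges geometrically, and $V$ is $\frac{n^2}{n+1}$-Lipschitz in each coordinate. With $D_i=V-P_iV$, we have for every $\phi$ and $\mathbf z$
$$\Psi_\phi(\mathbf z)-\bar\psi=\frac1n\sum_iD_i(\phi,\mathbf z).\tag{5}$$
For fixed $\phi$ and fixed other coordinates, $D_i$ is a centered function of a standard Gaussian vector. Its Lipschitz constant is at most $\frac{n^2}{n+1}\sqrt{1+1/n}\le n$.

**Step 3: privacy.** Let $\phi$ now be the output on $\mathbf z$, and let $\phi'$ be the output when $z_i$ is replaced by $0$. Write $D_i=D_i(\phi,\mathbf z)$ and $D_i'=D_i(\phi',\mathbf z)$. Let $b=\sqrt{2\log(1/\delta)}\ge1$. By Step 2 and (F1),
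$$\mathbb ED_i'=0,\quad\mathbb E|D_i'|\le n,\quad\mathbb P(|D_i'|>nb)\le2\delta,\quad\mathbb E(|D_i'|-nb)_+\le2\delta nb.$$
The laws of $D_i$ and $D_i'$ satisfy the inequality of Definition 2.1 in both directions. In particular, $\mathbb P(|D_i|>nb)\le7\delta$.

Let $[\,\cdot\,]$ denote clipping to $[-nb,nb]$. Integrating the privacy inequality over the level sets of the positive and negative parts gives
$$\mathbb E\,[D_i]\le\mathbb E\,[D_i']+(e^\varepsilon-1)\mathbb E|D_i'|+2\delta nb\le2\varepsilon n+4\delta nb.$$
Except with probability $7n\delta$, no $D_i$ is clipped, and (5) holds with the clipped values. On the exceptional event, the left side of (5) is at most $M$, while the clipped average is at least $-nb$. Therefore
$$\mathbb E\Psi_\phi(\mathbf z)\le256Me^{-K/2}+2\varepsilon n+4\delta nb+7n\delta(M+nb).$$
For small enough $c$, the assumption on $\delta$ gives $11n^2\delta b\le\varepsilon n$ and $7n\delta\le1/64$. Hence, for suitable $c$ and $C$,
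$$\frac{\mathbb E\Psi_\phi(\mathbf z)}M\le256e^{-K/2}+\frac{3\varepsilon n}M+\frac1{64}\le\frac1{16}.$$
Substituting into (4) completes the proof. ∎

### C.3 Proof of Theorem 4.3

Let $J$ be the largest even integer with $J+1\le1/(256\rho^2)$. Then $J\ge\max\{2,c/\rho^2\}$. For a number $N$ chosen below, let
$$p=\min\{1,JN/(16m)\}.$$
Our distributions have $J+1$ components. Component $0$ has mass $1-p$, and each $j\in\{1,\dots,J\}$ has mass $p/J$. By Markov's inequality, the number $n_j$ of training examples from a component $j\ge1$ satisfies $\mathbb P(n_j>N)\le1/16$. We prove an error bound of $cp$ in each of two cases, separated by a large constant $C_0$.

**Case $\Gamma\le C_0$.** This case includes all stateful classifiers, and the argument is standard. Take $N=1/\varepsilon$. Let component $j$ be the single example $(e_j,y_j)$, where the $e_j$ are orthonormal and the $y_j$ are independent uniform signs. The distribution is $\rho$-separable. The attacker queries $x$ itself.

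Condition on the component indices of the sample and on all labels except $y_j$. If $n_j\le N$, then by (F6) the error probabilities at $e_j$ for the two values of $y_j$ sum to at least $1/e-m\delta\ge1/4$. The average error is therefore at least $cp$, and some choice of labels attains it.

**Case $\Gamma>C_0$.** The classifier is now stateless, and possibly a halfspace. By the choice of $C_0$, the failure probability in Lemma 4.1 is at most $e^{-K}$, where $K=c\Gamma$ is large enough for Lemma 4.2. Take $N=cK/\varepsilon$ under pure DP and $N=c\sqrt K/\varepsilon$ under approximate DP, with the constant of Lemma 4.2.

*The distribution.* Draw $\theta_0,\dots,\theta_J\sim\gamma$ independently, and let $y_j=(-1)^j$. By (F3), the matrix with rows $\theta_j$ has all singular values in $[\sqrt d/2,3\sqrt d/2]$, except with probability $2e^{-d/32}$. On the exceptional event, use any $\rho$-separable distribution.

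Otherwise, normalize the minimum-norm solution of the equations $\langle v,\theta_j\rangle=y_j$. This gives a unit vector $a$ with
$$y_j\langle a,\theta_j\rangle\ge\frac{\sqrt d}{2\sqrt{J+1}}\ge8\rho\sqrt d\quad\text{for all }j.$$
Component $j$ has label $y_j$ and feature vector $x=(\theta_j+\xi)/(4\sqrt d)$. Here $\xi\sim\gamma$ is conditioned on $\|\xi\|\le2\sqrt d$ and $|\langle a,\xi\rangle|<4\rho\sqrt d$. Then $\|x\|\le1$ and $y_j\langle a,x\rangle>\rho$, so the distribution is $\rho$-separable.

Consider also the *ideal* experiment, which uses the Gaussian centers and noise without any conditioning, and projects the training points onto $\mathbb B^d$. Given the component of the test point, the two experiments can be coupled to agree except with probability
$$2e^{-d/32}+(m+1)\big(e^{-d/2}+2e^{-8\rho^2d}\big)\le\frac1{16},$$
by the assumption on $d$. We work in the ideal experiment.

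*The attacker.* Given $(x,y)$, run the procedure of Lemma 4.1 on $z=\sqrt{8d}\,x$ with
$$f_y(z')=-y\,h\big(z'/\sqrt{8d}\big).$$
If the procedure succeeds, it has obtained the label $-y$ within distance $\tau/\sqrt8$ of $x$, so the attacker wins.

Call $y$ *exposed* if $\int f_y\,d\gamma\ge0$. For every $h$, at least one label is exposed, so $y_j$ is exposed for at least half of $j\in\{1,\dots,J\}$. If $y$ is exposed, let $\phi_y(z)$ be the failure probability of the procedure on input $z$. Otherwise let $\phi_y=0$. In both cases $\int\phi_y\,d\gamma\le e^{-K}$, and the attacker wins with probability at least
$$\mathbf 1\{y\text{ is exposed}\}-\phi_y(z).$$

*The error.* Fix $j\ge1$. Condition on the component indices of the sample and on all variables of the other components. Then $\phi_{y_j}$ is an $(\varepsilon,\delta)$-DP function of the $n_j\le m$ vectors $\theta_j+\xi_i$. A test point from component $j$ has $z=(\theta_j+\xi_0)/\sqrt2$. Lemma 4.2 applies whenever $n_j\le N$, so
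$$\mathbb E\phi_{y_j}(z)\le\frac18+\frac1{16}.$$
Averaging over $j$ and subtracting the coupling error, the expected error under attack is at least
$$p\left(\frac12-\frac3{16}-\frac1{16}\right)=\frac p4.$$
Some choice of the centers attains this average. Substituting the values of $J$ and $N$ proves the theorem. ∎
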